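\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\OPT}{\mathrm{OPT}_K}
\newcommand{\En}{\mathcal{E}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Beyond Strategy Selection: The Bandwidth Price of Competitive Gradient Compression with Residual Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated client with a limited uplink sends a few of its $d$ gradient coordinates in each round and keeps the rest in a residual. Recent work on federated knowledge distillation lets the client switch among Top-$K$, Random-$K$, and Periodic-$K$, and judges each choice within its own round. However, the three strategies share one residual, so every choice affects later rounds. We ask how closely a client limited to $sK$ coordinates in every round can match the best entire sequence of $K$-sparse messages, as measured by the sum of squared residual norms. For fixed $s$, every rule for switching among the three strategies loses a factor $\Omega(d/K)$, even if it knows the future. We then determine what is possible with arbitrary messages. The optimal deterministic competitive ratio is infinite for $s\le1$. For each fixed $s>1$, it is $\Theta\big((d/K)^{1/(\lceil s\rceil-1)}\big)$ once $K$ and $d/K$ exceed constants depending on $s$. Randomization does not improve this order at any non-integer $s$. A constant ratio needs $s=\Omega(\log(d/K))$, and an algorithm with $O(d)$ time per round attains ratio $96$ with $s=O(\log(d/K))$. The upper bounds hold on every gradient sequence and do not depend on the number of rounds.
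\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{plink} capacity limits how much of a gradient a client can report in one round of federated learning or federated knowledge distillation (FedKD). The usual remedy is to send $K$ of the $d$ coordinates and add the unsent part to the next gradient. In the standard convergence analysis of this mechanism, compression enters through a single quantity, the sum of the squared residual norms~\cite{stich,karimireddy,sahu}. We call it the \emph{residual energy}.

Liu \emph{et al.}~\cite{ascend} observe that none of Top-$K$, Random-$K$, and Periodic-$K$ is best for all clients and budgets. Their algorithm, ASCEND, fixes the budget and uses a bandit to pick one of the three strategies in each round. Its regret is defined against the best strategy of each round. But the strategies operate on a common residual, so the best choice in a round is best only for the residual that the earlier choices left behind. A different sequence of choices might have produced much smaller residuals throughout. This suggests the following question.

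\textbf{Key Question}: How much bandwidth per round does an online client need to compete with the best \emph{sequence} of $K$-sparse messages in hindsight, and is switching among the standard strategies enough?

We give the client $B=sK$ coordinates per round and study the worst-case ratio between its residual energy and the offline optimum with budget $K$. The answer is the staircase in Table~\ref{tab:main}. The exponent of $d/K$ stays constant between integer values of $s$ and drops just after each integer. Strategy selection never improves on the first step.

\begin{table}[h]
\centering
\caption{Deterministic competitive ratio with $B=sK$ coordinates per round ($s$ fixed, $K$ and $d/K$ large)}
\label{tab:main}
\begin{tabular}{c|cccc}
\hline
 & $s\le1$ & $1<s\le2$ & $2<s\le3$ & $k<s\le k+1$\\
\hline
Selection among the three strategies & $\infty$ & $\Omega(d/K)$ & $\Omega(d/K)$ & $\Omega(d/K)$\\
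Best online compressor & $\infty$ & $\Theta(d/K)$ & $\Theta((d/K)^{1/2})$ & $\Theta((d/K)^{1/k})$\\
\hline
\end{tabular}
\end{table}

Two difficulties shape this answer. First, the client does not know which coordinates the offline schedule updates, and it cannot save unused bandwidth for later. Second, the offline schedule can send at once a value that the client learns only gradually. We show that an arbitrarily small fraction of extra bandwidth overcomes the first difficulty. The second costs $k$ transmissions per offline update for a ratio of $(d/K)^{1/k}$.

Our contributions are the following.
\begin{itemize}
\item \textbf{Limits of Strategy Selection}. Every sequence of choices among the three strategies can lose a factor $\Omega(d/K)$. The loss is polynomial in $d/K$ even for a constant gradient (Theorem~\ref{thm:menu}).
\item \textbf{Lower Bounds for All Compressors}. We prove the staircase lower bound for deterministic compressors at every $s$, and for randomized compressors at non-integer $s>1$ (Theorems~\ref{thm:det} and~\ref{thm:rand}).
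\item \textbf{A Matching Algorithm}. A deterministic Cut-And-REfine (CARE) algorithm attains every step of the staircase (Theorem~\ref{thm:main}). It reaches a constant ratio with the optimal order of bandwidth, $K\log(d/K)$ (Theorem~\ref{thm:log}).
\item \textbf{Consequences for Training}. Given coordinate-wise gradient bounds $\bs G$, the compression term in the convergence bound depends on $\|\bs G\|_{2/3}$ in place of $d\|\bs G\|_2$. The algorithm does not need to know $\bs G$ (Theorem~\ref{thm:conv}).
\end{itemize}

Section~II discusses earlier work. Section~III sets up the model and examines strategy selection. Section~IV gives the general lower bounds, and Section~V develops CARE. Section~VI applies it to training, and Section~VII concludes. All proofs are in the Appendix.

\section{Related Work}

Our problem comes from gradient compression, and our methods come from online tracking and scheduling.

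\subsection{Gradient Compression with Residual Accumulation}

Stich \emph{et al.}~\cite{stich} and Karimireddy \emph{et al.}~\cite{karimireddy} bound the residual through the contraction parameter $K/d$. Berg Thomsen \emph{et al.}~\cite{thomsen} give tight worst-case convergence analyses of error feedback. Bounds of this kind do not compare a compressor with the best schedule for the gradients that actually occur.

The closest work is that of Sahu \emph{et al.}~\cite{sahu}, who proposed the residual energy, under the name total error, as the objective of sparsification. They regard its minimization as intractable because later inputs depend on earlier decisions, and they solve two simplified problems. Top-$K$ is optimal for a single round. A hard threshold is optimal under a total budget when the residual-corrected vectors are treated as fixed. We fix only the gradients, retain the full residual dynamics, and enforce the budget in every round, as in~\cite{ascend}. The difference between a round-wise benchmark and ours is analogous to the difference between regret and policy regret~\cite{arora}.

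\subsection{Online Tracking and Broadcast Scheduling}

Yi and Zhang~\cite{yi} minimize the number of messages needed to track a function within a given tolerance. Bienkowski and Schmid~\cite{bienkowski} charge a price per update and a penalty for error. They prove a lower bound using nested intervals, which Usami~\cite{usami} adapts to trackers that may send only the current value. Our lower bounds use the same idea of revealing a value in ever finer stages. In those models, different coordinates do not compete for a fixed number of slots per round. Kolobov \emph{et al.}~\cite{kolobov} study a shared refresh budget, with stochastic staleness costs and a regret guarantee.

In broadcast scheduling, pages do compete for slots, and the online server is given extra speed~\cite{kp}. Serving the page with the most requests performs poorly~\cite{kpv}, and Theorem~\ref{thm:menu} uses a similar starvation effect against Top-$K$. Longest Wait First has a constant ratio at constant speed~\cite{edmonds,chekuri}. Im and Moseley~\cite{im} reach speed $1+\epsilon$ by favoring recently requested pages among those with a large wait. Our two cutting rules adapt these two policies. We also borrow the device of charging an algorithm to a fraction of its own cost~\cite{edmonds} and an interval lemma from~\cite{chekuri}.

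These scheduling theorems do not apply directly to compression. Requests only accumulate, and one broadcast settles them. Gradient entries can cancel, and a transmitted value can turn out to be wrong. Our results show that this changes the answer, since no constant speed gives a constant ratio. To our knowledge, the competitive ratio under a per-round budget has not been determined before.

\section{System Model and Preliminaries}

We describe one client, define its benchmark, and then show why selecting among the standard strategies is insufficient. Throughout, $1\le K,B<d$, and all intervals of rounds consist of integers.

\subsection{Compression with Residual Accumulation}

In round $t=1,\dots,T$, the client observes $\bs g_t\in\mathbb R^d$ and sends a message $\bs c_t\in\mathbb R^d$ with at most $B$ nonzero entries. The residual and the residual energy are
\begin{equation}
\bs e_t=\bs e_{t-1}+\bs g_t-\bs c_t,\qquad \bs e_0=\bs0,\qquad \En=\sum_{t=1}^T\|\bs e_t\|^2 .
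\end{equation}
An \emph{online compressor with budget $B$} computes $\bs c_t$ from $\bs g_1,\dots,\bs g_t$ and, if it is randomized, from its own random bits. Write $\bs x_t=\sum_{t'\le t}\bs g_{t'}$ and $\bs y_t=\sum_{t'\le t}\bs c_{t'}$. Then $\bs e_t=\bs x_t-\bs y_t$, so the client is tracking $\bs x_t$ while changing at most $B$ coordinates of $\bs y_t$ per round.

The strategies in~\cite{ascend} send the entries of $\bs e_{t-1}+\bs g_t$ on a set of $B$ indices. Top-$B$ takes the entries of largest magnitude. Random-$B$ takes a uniformly random set. Periodic-$B$ gives priority to indices that it has not yet taken in its current cycle. The last two do not look at the gradients. A general compressor uses the same message format, but it may choose the values as well as the indices.

\subsection{Offline Benchmark}

A \emph{schedule} is a sequence $\bs z_0=\bs0,\bs z_1,\dots,\bs z_T$ in which each $\bs z_t-\bs z_{t-1}$ has at most $K$ nonzero entries. Define
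\begin{equation}
\OPT=\min_{\bs z}\sum_{t=1}^T\|\bs x_t-\bs z_t\|^2 .
\end{equation}
The minimum exists because the schedules form a finite union of subspaces. On the given gradients, every sequence of choices among Top-$K$, Random-$K$, and Periodic-$K$ has residual energy at least $\OPT$.

\begin{problem}[Competitive Compression]
The \emph{ratio} of a compressor is the least $\rho\in[0,\infty]$ such that $\E[\En]\le\rho\,\OPT$ for every $T$ and every fixed gradient sequence. With $s=B/K$, determine the infimum $\rho^*$ of the ratio over deterministic online compressors with budget $B$.
\end{problem}

The following estimate shows how small the benchmark can be. We write $\|\bs G\|_{2/3}=(\sum_i|G_i|^{2/3})^{3/2}$.

\begin{lem}[A Fixed Schedule]\label{lem:fixed}
If the gradients are random and $\E[g_{t,i}^2]\le G_i^2$ for all $t$ and $i$, then $\E[\OPT]\le4T\|\bs G\|_{2/3}^2/K^2$.
\end{lem}

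\subsection{Motivation for Going Beyond Strategy Selection}

Draw in advance the index sets returned by the successive calls of Random-$B$ and Periodic-$B$. Let $\En^{\rm sel}$ be the least residual energy among all $3^T$ sequences of strategy choices. No selection rule can do better, even if it knows all gradients and all draws.

\begin{thm}[Limits of Strategy Selection]\label{thm:menu}
Let $B\ge K$, $d\ge8B$, and $T=\lfloor d/(8B)\rfloor$.
\begin{itemize}
\item[(a)] Some gradient sequence has $\E[\En^{\rm sel}]\ge KT^2/32$ and $\OPT\le16s^3KT$. Hence every selection rule has ratio at least $2^{-13}s^{-4}\,d/K$.
\item[(b)] Some constant sequence $\bs g_t=\bs g\ne\bs0$ has
$\E[\En^{\rm sel}]\ge\frac{T^{2/3}}{648}\cdot T\|\bs g\|_{2/3}^2/B^2$.
\end{itemize}
\end{thm}

In both examples, a few large coordinates occupy Top-$B$, and the other two strategies need about $d/B$ rounds to reach the remaining ones. A better reward or exploration policy cannot remove this loss. By Lemma~\ref{lem:fixed}, the loss in (b) is $\Omega((d/K)^{2/3})$ for fixed $s$.

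\section{Lower Bounds for Online Compression}

We now allow arbitrary messages and ask how much of this loss is unavoidable.

\subsection{Deterministic Compressors}

\begin{thm}[Deterministic Lower Bound]\label{thm:det}
Let $k\ge0$ be an integer and let $R\ge4$ be real. If $B\le(k+1)K$ and $d\ge2R^kB$, then $\rho^*\ge R/8$. In particular, $\rho^*=\infty$ if $B\le K$ and $d\ge2B$.
\end{thm}

The adversary moves a coordinate $k+1$ times, by smaller and smaller amounts. Each move after the first comes just after the client has sent that coordinate. The offline schedule needs one transmission where the client needs $k+1$. With $B\le(k+1)K$, the client can never clear an initial backlog.

\subsection{Randomized Compressors}

\begin{thm}[Randomized Lower Bound]\label{thm:rand}
Let $k\ge1$ and $R\ge2$ be integers. Suppose that $\gamma=1-s/(k+1)>0$ and $8R^k\le\gamma\lfloor d/K\rfloor$. Then every randomized online compressor has ratio at least $\gamma^3R/22$.
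\end{thm}

For fixed non-integer $s>1$, the choice $k=\lceil s\rceil-1$ gives the same order $(d/K)^{1/k}$ as Theorem~\ref{thm:det}.

\subsection{Motivation for the Algorithm}

These bounds suggest spending $k$ transmissions on each offline update, at geometrically growing delays. When $s$ is only slightly above $k$, the client can start only slightly more than $K$ such series per round. It must therefore choose where to start them with almost no waste, and without seeing the offline schedule.

\section{Competitive Compression by Cutting and Refining}

We first reformulate the choice of coordinates as a segmentation problem. We then present CARE and analyze its ratio.

\subsection{Segmentation Formulation}

For a coordinate $i$ and an interval $I$ of rounds, define the \emph{dispersion}
\begin{equation}
V_i(I)=\min_{v\in\mathbb R}\sum_{t\in I}(x_{t,i}-v)^2 .
\end{equation}
The minimizer is the mean over $I$. The dispersion is zero on a single round and cannot decrease when $I$ is enlarged.

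CARE divides the rounds of each coordinate into \emph{segments}. Let $b_i$ be the first round of the current segment of coordinate $i$. To \emph{cut} $i$ in round $t$ is to close the segment $[b_i,t-1]$ and set $b_i\leftarrow t$. Let $\Phi$ be the sum of the dispersions of all segments of all coordinates, where the last segments end at $T$. If the client knew the mean of each segment in advance, one transmission per cut would give residual energy at most $\Phi$.

\subsection{Algorithm Design}

CARE has integer parameters $k\ge1$ and $1\le m\le K$. Set $\Lambda=\lceil d/m\rceil$, and let $R\ge2$ be the least integer with $R^k>\Lambda$.

\subsubsection{Cutting Rules}
In every round, CARE cuts the next $m$ coordinates in a fixed cyclic order, so no segment is longer than $\Lambda$. It also cuts the coordinates chosen by one of the two rules below. All sets are computed before any $b_i$ is updated, and they may overlap. Unspecified ties are broken by index.

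The \textbf{simple rule} uses $m=K$ and chooses the $13K$ coordinates with the largest $V_i([b_i,t])$. This gives at most $14K$ cuts per round.

The \textbf{sharp rule} uses the constants
\begin{equation}
\kappa=K/m,\qquad M=\lceil12\kappa\rceil,\qquad\Gamma=128\kappa^2M^2,
\end{equation}
and chooses two sets.
\begin{itemize}
\item \textbf{Top set}: Take the $m$ coordinates with the largest $V_i([b_i,t-1])$. Let $\tau_t$ be the smallest of these $m$ values.
\item \textbf{Recent set}: Call $i$ \emph{alarmed} if $V_i([b_i,t])>\tau_t/\Gamma$. Its \emph{alarm time} $a_i$ is the largest $a\in[b_i,t-1]$ with $V_i([a,t])>\tau_t/\Gamma$. Take the $K+m$ alarmed coordinates with the latest alarm times, or all of them if there are fewer. Break ties in favor of larger $V_i([a_i,t])$.
\end{itemize}
This gives at most $K+3m$ cuts per round.

\subsubsection{Refinement}
Number the rounds of a segment $1,2,\dots$. Let $Q_0=\{1\}$ and $Q_j=(R^{j-1},R^j]$ for $1\le j<k$. At position $R^j$, the client sends the increment that makes $y_{t,i}$ equal to the mean of $x_{\cdot,i}$ over the positions in $Q_j$.

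\subsubsection{Algorithm Description}
Algorithm~\ref{alg:care} combines the two parts. It begins with $\Lambda$ simulated rounds on zero gradients. These rounds need no communication, and they stagger the segments before training starts. With the simple rule, running sums suffice, so the memory and the time per round are $O(d)$. The sharp rule stores the current segments and uses $O(d\Lambda)$ memory and time per round.

\begin{algorithm}[h]
\caption{CARE algorithm}\label{alg:care}
\KwIn{$K$, $k$, $m$, and a cutting rule.}
Set $\bs x_t=\bs y_t=\bs0$ for $t\le0$, and $b_i\leftarrow-\Lambda$ for all $i$\;
\For{$t=1-\Lambda$ \KwTo $T$}{
 \lIf{$t\ge1$}{$\bs x_t\leftarrow\bs x_{t-1}+\bs g_t$}
 Cut the next $m$ coordinates in cyclic order and those chosen by the rule\;
 \If{$t\ge1$}{
  $\bs y_t\leftarrow\bs y_{t-1}$\;
  \ForEach{$i$ with $t-b_i+1=R^j$ for some $0\le j<k$}{
   $y_{t,i}\leftarrow$ mean of $x_{\cdot,i}$ over positions $Q_j$ of the current segment\;}
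  Upload $\bs c_t=\bs y_t-\bs y_{t-1}$\;}
}
\end{algorithm}

\subsection{Algorithm Analysis}

We first bound the cost of learning the segment means online.

\begin{lem}[Refinement Error]\label{lem:refine}
If there are at most $n_c$ cuts per round, then CARE sends at most $kn_c$ coordinates per round, and $\En\le3R\,\Phi$.
\end{lem}

We next compare each segmentation with the offline optimum.

\begin{lem}[Dispersion under the Simple Rule]\label{lem:simple}
The simple rule gives $\Phi\le16\,\OPT$.
\end{lem}

\begin{lem}[Dispersion under the Sharp Rule]\label{lem:sharp}
The sharp rule gives $\Phi\le C_0\kappa^7\,\OPT$, where $C_0$ is an absolute constant.
\end{lem}

Lemma~\ref{lem:sharp} is the central step. It shows that $(1+\epsilon)K$ online cuts per round compete with $K$ offline updates per round, up to a factor that depends only on $\epsilon$. Together with Lemma~\ref{lem:refine} and Theorem~\ref{thm:det}, it gives the main result.

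\begin{thm}[Optimal Competitive Ratio]\label{thm:main}
Let $s=B/K>1$ and $k=\lceil s\rceil-1$. Suppose that $K\ge3k/(s-k)$ and $d\ge2\cdot4^kB$. Then
\begin{equation}
\frac1{32}\Big(\frac dK\Big)^{1/k}\le\rho^*\le C\Big(\frac{k}{s-k}\Big)^{8}\Big(\frac dK\Big)^{1/k},
\end{equation}
where $C$ is an absolute constant. CARE with the sharp rule achieves the upper bound.
\end{thm}

For example, increasing the budget from $1.1K$ to $2K$ leaves the order of the ratio at $d/K$. A further increase to $2.1K$ lowers it to $\sqrt{d/K}$. The next theorem locates the point at which the dependence on the dimension disappears.

\begin{thm}[Bandwidth for a Constant Ratio]\label{thm:log}
If $B\ge14K(\log_2(d/K)+2)$, then CARE with the simple rule and $k=\lfloor\log_2\Lambda\rfloor+1$ has budget $B$ and ratio at most $96$. Conversely, if $s\ge1$ and a possibly randomized compressor has finite ratio $\rho$, then
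\begin{equation}
s\ge\frac{\log(\lfloor d/K\rfloor/16)}{2\log(176\rho+2)} .
\end{equation}
\end{thm}

\section{Consequences for Training}

During training, the gradients depend on earlier messages. The guarantees of CARE still apply, because they hold for every gradient sequence. Consider $N$ clients that share one model architecture, and a distillation loss $\mathcal L_{\rm KD}$ with fixed soft targets. Let $F=\frac1N\sum_nf_n+\lambda\mathcal L_{\rm KD}$, and let the server update
\begin{equation}
\bs\omega_t=\bs\omega_{t-1}-\eta\Big(\frac1N\sum_{n=1}^N\bs c_t^n+\lambda\nabla\mathcal L_{\rm KD}(\bs\omega_{t-1})\Big).
\end{equation}
This simplifies the update in~\cite{ascend}, which recomputes the targets and distills after averaging. Setting $\lambda=0$ gives distributed SGD with error feedback.

\begin{asm}[Smoothness and Stochastic Gradients]\label{asm:train}
$F$ is $L$-smooth and bounded below by $F^*$. Given the past, $\frac1N\sum_n\bs g_t^n$ has mean $\frac1N\sum_n\nabla f_n(\bs\omega_{t-1})$ and variance at most $\sigma^2$.
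\end{asm}

\begin{thm}[Convergence with a Competitive Compressor]\label{thm:conv}
Let Assumption~\ref{asm:train} hold, let $\eta\le1/(2L)$, and let each client use a deterministic compressor with ratio at most $\rho$. Write $\OPT^n$ for the benchmark on the gradients computed by client $n$. Then
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bs\omega_t)\|^2\le\frac{4(F(\bs\omega_0)-F^*)}{\eta T}+2L\eta\sigma^2+\frac{2\rho L^2\eta^2}{NT}\sum_{n=1}^N\E[\OPT^n].
\end{equation}
If $\E[(g^n_{t,i})^2]\le G_i^2$ for all $n,t,i$, the last term is at most $8\rho L^2\eta^2\|\bs G\|_{2/3}^2/K^2$.
\end{thm}

The contraction argument of~\cite{stich,karimireddy} gives a last term of order $L^2\eta^2d^2\|\bs G\|_2^2/B^2$. For budgets $B\ge14(\log_2d+2)$, Theorems~\ref{thm:log} and~\ref{thm:conv} give order $L^2\eta^2\|\bs G\|_{2/3}^2(\log d)^2/B^2$. By H\"older's inequality, $\|\bs G\|_{2/3}\le d\|\bs G\|_2$. If the sorted $G_i$ decay like $i^{-\alpha}$ with $\alpha>3/2$, the factor $d^2$ is replaced by $(\log d)^2$. Theorem~\ref{thm:menu}(b) shows that no selection rule satisfies the corresponding bound on the residual energy.

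\section{Conclusion}

We determined the order of the best deterministic competitive ratio for gradient compression under a per-round budget. With $sK$ coordinates per round it is $(d/K)^{1/(\lceil s\rceil-1)}$, and a constant ratio requires and is achieved by $s=\Theta(\log(d/K))$. Switching among Top-$K$, Random-$K$, and Periodic-$K$ loses a factor $\Omega(d/K)$ at every fixed $s$.

The results concern residual energy, and do not address the time-normalized reward of~\cite{ascend}. The benchmark is evaluated on the realized gradients and, like the client, may choose its transmitted values. The constants of the sharp rule are large, and we have not evaluated CARE experimentally. The randomized ratio at integer $s$ remains open, as does the behavior at the budgets $kK<B<k(K+3)$ excluded from Theorem~\ref{thm:main}.

\appendix

\subsection{Proof of Lemma~\ref{lem:fixed}}

\begin{proof}
We use the power-of-two rounding familiar from pinwheel scheduling~\cite{holte}. Take $G_i\ge0$ and ignore coordinates with $G_i=0$. Let $S=\sum_iG_i^{2/3}$ and $q_i=S/(KG_i^{2/3})$. Let $\pi_i\in\{1,2,4,\dots\}$ be least with $\pi_i\ge q_i$. Then $\sum_i1/\pi_i\le K$ and $\pi_i-1\le2q_i$.

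In order of increasing $\pi_i$, assign to coordinate $i$ one of $K$ channels and a residue class modulo $\pi_i$ that is free on that channel. This is possible because each earlier period divides $\pi_i$, and the earlier coordinates $i'$ occupy $\sum_{i'}\pi_i/\pi_{i'}<K\pi_i$ of the $K\pi_i$ pairs. Send the whole residual of $i$ in the rounds of its class. After any round, this residual is a sum of at most $\pi_i-1$ gradient entries. By Minkowski's inequality, its second moment is at most $4q_i^2G_i^2=4S^2G_i^{2/3}/K^2$. Summing over $i$ and $t$ gives $4TS^3/K^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:menu}}

\begin{proof}
Let $X$ be the union of the first $T$ index sets of Random-$B$ and the first $T$ index sets of Periodic-$B$. Then $|X|\le2BT\le d/4$.

Fix $B$ \emph{heavy} coordinates, each with gradient $1$ in every round. Place distinct \emph{light} coordinates uniformly at random among the other $d-B\ge d/2$ coordinates. Each light coordinate will receive nonnegative gradients with sum $1/2$. All remaining entries are zero. Top-$B$ then always selects the heavy coordinates. Hence a light coordinate outside $X$ is never sent, under any sequence of choices. Each light coordinate lies outside $X$ with probability at least $1/2$. A lower bound on the average over placements also holds for some fixed placement.

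(a) In each odd round, give gradient $1/2$ to $K$ new light coordinates. Then
\[
\E[\En^{\rm sel}]\ge\frac12\cdot\frac14\sum_{t=1}^TK\lceil t/2\rceil\ge\frac{KT^2}{32}.
\]
For every placement, a schedule can send the new light coordinates in odd rounds and rotate through the heavy coordinates in even rounds. The light residuals vanish, and each heavy residual is at most $2\lceil s\rceil\le4s$. Thus $\OPT\le16s^2BT=16s^3KT$. The bound on the ratio follows from $T\ge d/(16sK)$.

(b) Give the constant gradient $1/(2T)$ to $B\lceil T^{2/3}\rceil$ light coordinates. Then
\[
\E[\En^{\rm sel}]\ge\frac{BT^{2/3}}2\sum_{t=1}^T\frac{t^2}{4T^2}\ge\frac{BT^{5/3}}{24}.
\]
Also $\sum_i|g_i|^{2/3}\le3B$, so $T\|\bs g\|_{2/3}^2/B^2\le27BT$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Fix a deterministic compressor. We construct a gradient sequence by simulating it. Let $t_0=\lceil d/K\rceil$, and set $\bs g_t=\bs0$ for $t<t_0$. From round $t_0$ on, each coordinate is either idle or in a stage $j\in\{0,\dots,k\}$. All coordinates enter stage $0$ in round $t_0$. Each later round $t$ begins with two steps.
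\begin{enumerate}
\item Each coordinate in stage $j$ that was sent in round $t-1$ enters stage $j+1$, or becomes idle if $j=k$.
\item Then $K$ idle coordinates enter stage $0$. If fewer than $K$ are idle, all of them do so.
\end{enumerate}
A coordinate entering stage $j$ in round $t$ receives $g_{t,i}=\pm R^{-j/2}$, with the sign chosen so that $g_{t,i}e_{t-1,i}\ge0$. All other entries are zero. Therefore a coordinate that is in stage $j$ and is not sent in round $t$ has $e_{t,i}^2\ge R^{-j}$.

Let $W_t$ be the sum of $k+1-j$ over the coordinates that are not idle in round $t$. We claim that $W_t\ge d$ for all $t\ge t_0$. This holds at $t_0$. Step 1 lowers the sum by at most $B$. Step 2 either raises it by $(k+1)K\ge B$ or leaves no coordinate idle. In both cases the claim is preserved.

The coordinates sent in round $t$ contribute at most $(k+1)B$ to $W_t$. Since $R^{k-j}\ge k+1-j$, we obtain
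\begin{equation}\label{eq:backlog}
\|\bs e_t\|^2\ge R^{-k}\big(d-(k+1)B\big)\ge B\qquad(t\ge t_0).
\end{equation}

Stop the sequence at a round $T>t_0$. A \emph{job} is one passage of a coordinate through the stages, truncated at $T$. When a job starts, the offline schedule sets that coordinate of $\bs z$ to the value that $\bs x$ has there at the end of the job. The $d$ initial jobs are handled in this way in advance, during rounds $1,\dots,t_0$. This takes at most $K$ updates per round.

Before round $t_0$, each offline error is at most $\sum_{j\ge0}R^{-j/2}\le2$. From $t_0$ on, an idle coordinate has error zero, and a coordinate in stage $j$ has error at most $\sum_{j'>j}R^{-j'/2}\le2R^{-(j+1)/2}$. Separating the unsent and sent coordinates and using \eqref{eq:backlog} gives
\[
\|\bs x_t-\bs z_t\|^2\le\frac4R\big(\|\bs e_t\|^2+B\big)\le\frac8R\|\bs e_t\|^2 .
\]
Hence $\OPT\le4dt_0+8\En/R$. By \eqref{eq:backlog}, $\En\to\infty$ as $T\to\infty$, so the ratio is at least $R/8$. For $k=0$, the parameter $R$ can be arbitrarily large.
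\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}

\begin{proof}
Let $D=\lfloor d/K\rfloor$ and $T=D+2R^k\le(1+\gamma/4)D$. In each of the rounds $1,\dots,D$, start a job on each of $K$ unused coordinates. A job has consecutive stages $j=0,\dots,k$, and stage $j$ lasts $R^j$ rounds. In the first round of stage $j$, the coordinate receives gradient $\xi R^{-j/2}$, where $\xi$ is a fresh uniform sample from $[-1,1]$. All other entries are zero. Every job ends by round $T$, and there are $S=(k+1)KD$ stages in total.

The offline schedule sends the final value of each job when the job starts. In stage $j<k$, its mean squared error is at most $\frac13\sum_{j'>j}R^{-j'}=R^{-j}/(3(R-1))$. From stage $k$ on, its error is zero. Thus
\[
\E[\OPT]\le\frac{S}{3(R-1)} .
\]

Let $e$ be the client's residual on a coordinate just before stage $j$. It is independent of the sample $\xi$ of that stage. Hence $|e+\xi R^{-j/2}|\ge\frac\gamma4R^{-j/2}$ with probability at least $1-\gamma/4$. If this event occurs and the coordinate is not sent during the stage, the stage contributes at least $\gamma^2/16$ to $\En$. The number of stages in which the coordinate is sent is always at most
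\[
BT\le(1-\gamma)(1+\gamma/4)S\le(1-3\gamma/4)S .
\]
So at least $\gamma S/2$ stages contribute in expectation, and $\E[\En]\ge\gamma^3S/32$. The ratio is at least $\E[\En]/\E[\OPT]\ge3\gamma^3(R-1)/32\ge\gamma^3R/22$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:log}}

Fix the gradients and an optimal schedule $\bs z$, and set $\bs z_t=\bs0$ for $t\le0$. A \emph{change} is a pair $(i,o)$ with $z_{o,i}\ne z_{o-1,i}$. Each round has at most $K$ changes. An interval $I=[a,p]$ of coordinate $i$ is \emph{dirty} if there is a change $(i,o)$ with $o\in(a,p]$, and \emph{clean} otherwise. Let $Z_i(I)=\sum_{t\in I}(x_{t,i}-z_{t,i})^2$. Then
\begin{equation}\label{eq:clean}
V_i(I)\le Z_i(I)\quad\text{for every clean }I .
\end{equation}
We omit $i$ when the coordinate is clear.

We also use the following fact~\cite[Lemma~1.3]{chekuri}. Suppose that each of finitely many intervals $W$ has a final subinterval $A$ with $|A|\ge\alpha|W|$, where $0<\alpha\le1$. Then
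\begin{equation}\label{eq:union}
\Big|\bigcup A\Big|\ge\alpha\Big|\bigcup W\Big| .
\end{equation}
Indeed, for each maximal interval $P$ of $\bigcup A$, the intervals $W$ with $A\subseteq P$ extend beyond $P$ only on the left, and by at most $(1/\alpha-1)|P|$ rounds.

\subsubsection{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
Every coordinate is cut during the simulated rounds. Hence every segment that contains a round $t\ge1$ began with a cut. A coordinate sent in round $t$ was therefore cut in one of the $k$ rounds $t-R^j+1$. This proves the bound on the budget.

Consider a segment $J$ with mean $v$, and let $v_j$ be the mean over a completed block $Q_j$. We have $|J|\le\Lambda<R^k$, and $y_t=v_j$ at the positions of $J$ in $[R^j,R^{j+1})$. This also holds for blocks completed before round $1$, whose means are zero. There are at most $R^{j+1}-R^j\le R|Q_j|$ such positions. By Jensen's inequality and the disjointness of the blocks,
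\[
\sum_{t\in J}(y_t-v)^2\le R\sum_j|Q_j|(v_j-v)^2\le R\,V(J).
\]
The triangle inequality gives $\sum_{t\in J}(x_t-y_t)^2\le(1+\sqrt R)^2V(J)\le3R\,V(J)$, since $R\ge2$. It remains to sum over all segments.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:simple}}

\begin{proof}
For a segment $J=[b,r]$ of coordinate $i$, set $J^+=[b,r+1]$ if $r<T$ and $(i,r+1)$ is not a change. Otherwise set $J^+=J$. Let $\Psi=\sum_JV(J^+)\ge\Phi$. In this proof, $\tau_t$ denotes the smallest of the $13K$ dispersions chosen in round $t$. At least $12K$ of the chosen coordinates have no change in round $t$, so
\begin{equation}\label{eq:psi}
\Psi\ge12K\sum_t\tau_t .
\end{equation}

If $J$ is clean, then so is $J^+$, and $V(J^+)\le Z(J^+)$. Suppose that $J$ is dirty. Let $o\in(b,r]$ be its last change, let $h=\lceil(o+r)/2\rceil$, and put $w_J=V([b,h])$. Let $v$ be the mean of $x$ over $[b,h]$, and let $Y=J^+\setminus[b,h]$. Then $|Y|\le|[o,h]|$, and $z$ has a constant value $\zeta$ on $[o,h]\cup Y$. With Euclidean norms over the indicated rounds,
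\[
\|x-v\|_Y\le\|x-\zeta\|_Y+\|\zeta-v\|_{[o,h]}\le\|x-\zeta\|_Y+\|x-\zeta\|_{[o,h]}+\sqrt{w_J}\le\sqrt{2Z(J^+)}+\sqrt{w_J}.
\]
It follows that
\begin{equation}\label{eq:half}
V(J^+)\le w_J+\|x-v\|_Y^2\le3w_J+4Z(J^+).
\end{equation}

The coordinate is not cut in any round $t\in[h,r]$, so $\tau_t\ge V([b,t])\ge w_J$ in those rounds. They form at least half of $[o,r]$. Fix $\mu>0$, and let $U$ be the union of the intervals $[o,r]$ over the dirty segments with $w_J>\mu$. These segments have distinct last changes, all in rounds of $U$. Their number is therefore at most $K|U|$, which by \eqref{eq:union} is at most $2K|\{t:\tau_t>\mu\}|$. Integrating over $\mu$ and using \eqref{eq:psi} gives $\sum_Jw_J\le2K\sum_t\tau_t\le\Psi/6$.

Each pair $(i,t)$ lies in at most two of the intervals $J^+$. Summing \eqref{eq:half} and the bounds for clean segments gives $\Psi\le\Psi/2+8\,\OPT$. Hence $\Phi\le\Psi\le16\,\OPT$.
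\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:sharp}}

\begin{proof}
We first reduce the dispersion of a segment to that of short subintervals which then wait a long time for the next cut. We next show that during these waits, the recent set finds more intervals of comparable dispersion than the offline schedule has changes. The excess intervals are clean and can be charged to $\OPT$.

\emph{Step 1: Reduction to short intervals.}
Segments of length one have zero dispersion. Split any other segment $J=[b,r]$, from left to right, into blocks $P_1,\dots,P_\nu$. If $N_q$ rounds of $J$ remain, the block $P_q$ takes the next $\ell_q=\lceil N_q/M\rceil$ of them. Then $\nu\ge2$, the lengths $\ell_q$ are nonincreasing, and $N_q\le M\ell_q$. Call the intervals $P_{q-1}\cup P_q$, $2\le q\le\nu$, the \emph{tickets} of $J$. Each round of $J$ lies in at most two tickets.

Let $v_q$ be the mean over $P_q$, and let $\delta_q=v_q-v_1$. We have $\ell_q=N_q-N_{q+1}$, $N_{\nu+1}=0$, and $\delta_1=0$. Summation by parts, as in the proof of Hardy's inequality, gives
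\[
\sum_q\ell_q\delta_q^2=\sum_{q\ge2}N_q(\delta_q^2-\delta_{q-1}^2)\le2\sum_{q\ge2}N_q\delta_q(\delta_q-\delta_{q-1})\le2M\sum_{q\ge2}\ell_q|\delta_q|\,|v_q-v_{q-1}|.
\]
By the Cauchy--Schwarz inequality, $\sum_q\ell_q\delta_q^2\le4M^2\sum_{q\ge2}\ell_q(v_q-v_{q-1})^2$. Moreover,
\[
V(J)\le\sum_{t\in J}(x_t-v_1)^2=\sum_qV(P_q)+\sum_q\ell_q\delta_q^2
\]
and
\[
V(P_{q-1}\cup P_q)=V(P_{q-1})+V(P_q)+\frac{\ell_{q-1}\ell_q}{\ell_{q-1}+\ell_q}(v_q-v_{q-1})^2 ,
\]
where the fraction is at least $\ell_q/2$. Combining these relations and summing over all segments yields
\begin{equation}\label{eq:tickets}
\Phi\le8M^2\sum_{\text{tickets }I}V(I).
\end{equation}

For a ticket $I=[a,p]$ of $J=[b,r]$, define its \emph{window} $W(I)=(a,r]$. Define its \emph{active part} by $A(I)=W(I)$ if $p=a+1$, and by $A(I)=(p,r]$ otherwise. In the second case, the first block of $I$ has length $\ell=\lceil(r-a+1)/M\rceil\ge2$. Hence $r-a\ge M$ and
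\[
p-a\le2\ell-1\le2(r-a)/M+1\le3(r-a)/M .
\]
Since $M\ge12\kappa$, both cases satisfy
\begin{equation}\label{eq:active}
|A(I)|\ge\Big(1-\frac1{4\kappa}\Big)|W(I)| .
\end{equation}

\emph{Step 2: Witnesses.}
Whenever coordinate $i$ belongs to the recent set of round $t$, call its interval $[a_i,t]$ a \emph{witness}. The coordinate is cut in that round, and $a_i\ge b_i$. Hence the nonempty intervals $(a_i,t]$ of the witnesses of one coordinate are disjoint. It follows that a change makes at most one witness dirty, and that each pair $(i,t)$ lies in at most two witnesses. By \eqref{eq:clean},
\begin{equation}\label{eq:cleansums}
\sum_{\text{clean witnesses }I}V(I)\le2\,\OPT,\qquad\sum_{\text{clean tickets }I}V(I)\le2\,\OPT .
\end{equation}

Fix $\mu>0$. Let $U$ be the union of the windows, and $U'$ the union of the active parts, of all tickets with dispersion greater than $\mu$. We claim that every round $t\in U'$ with $\tau_t\le\Gamma\mu$ produces $K+m$ witnesses $[a',t]$, each with $(a',t]\subseteq U$ and dispersion greater than $\mu/\Gamma$.

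To see this, choose a ticket $I=[a,p]$, in a segment $[b,r]$ of a coordinate $i$, with $V_i(I)>\mu$ and $t\in A(I)$. Then $b\le a<p\le t\le r$, so $i$ is not cut in round $t$. Since $V_i([a,t])>\mu\ge\tau_t/\Gamma$, coordinate $i$ is alarmed and $a_i\ge a$. As $i$ was passed over, the recent set has $K+m$ members, each with an alarm time $a'\ge a$. Thus $(a',t]\subseteq W(I)\subseteq U$. For the dispersion there are two cases.
\begin{itemize}
\item If $p<t$, then $\tau_t\ge V_i([b,t-1])>\mu$, because $i$ is not in the top set. Every witness of the round has dispersion greater than $\tau_t/\Gamma>\mu/\Gamma$.
\item If $p=t$, then $I=[t-1,t]$ by the definition of $A(I)$. Coordinate $i$ and all members of the recent set have alarm time $t-1$. By the tie-breaking rule, every witness of the round has dispersion at least $V_i(I)>\mu$.
\end{itemize}
This proves the claim.

\emph{Step 3: Counting.}
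Let $H(\mu)=|\{t:\tau_t>\Gamma\mu\}|$, and let $S(\mu)$ be the number of clean witnesses with dispersion greater than $\mu/\Gamma$. The claim supplies at least $(K+m)(|U'|-H(\mu))$ witnesses. At most $K|U|$ of them are dirty, since each dirty one needs its own change in a round of $U$. By \eqref{eq:union}, \eqref{eq:active}, and $m\le K$,
\[
S(\mu)\ge(K+m)\Big(1-\frac m{4K}\Big)|U|-(K+m)H(\mu)-K|U|\ge\frac m2|U|-2KH(\mu).
\]
Every dirty ticket with dispersion greater than $\mu$ contains a change in a round of $U$, and each change lies in at most two tickets. So the number of these tickets is at most
\begin{equation}\label{eq:count}
2K|U|\le4\kappa S(\mu)+8\kappa KH(\mu).
\end{equation}

\emph{Step 4: Integration.}
The top set of round $t$ closes $m$ segments, each with dispersion at least $\tau_t$. Hence $m\sum_t\tau_t\le\Phi$, which gives $\int_0^\infty H(\mu)\,d\mu\le\Phi/(m\Gamma)$. By \eqref{eq:cleansums}, $\int_0^\infty S(\mu)\,d\mu\le2\Gamma\,\OPT$. Integrating \eqref{eq:count} over $\mu$ therefore gives
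\[
\sum_{\text{dirty tickets }I}V(I)\le8\kappa\Gamma\,\OPT+\frac{8\kappa^2}\Gamma\Phi .
\]
Substituting this bound and \eqref{eq:cleansums} into \eqref{eq:tickets}, and recalling that $\Gamma=128\kappa^2M^2$, we obtain
\[
\Phi\le8M^2(2+8\kappa\Gamma)\,\OPT+\Phi/2 .
\]
Thus $\Phi\le16M^2(2+8\kappa\Gamma)\,\OPT$. Since $M\le13\kappa$, the factor is at most $C_0\kappa^7$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:det} with $R=(d/(2B))^{1/k}\ge4$. Since $(2s)^{1/k}\le(2k+2)^{1/k}\le4$, we have $R/8\ge(d/K)^{1/k}/32$.

For the upper bound, take $m=\lfloor(s-k)K/(3k)\rfloor$. Then $1\le m\le K$, $k(K+3m)\le B$, and $\kappa\le6k/(s-k)$. The parameter $R$ of CARE satisfies $R\le\Lambda^{1/k}+1\le4\kappa(d/K)^{1/k}$. By Lemmas~\ref{lem:refine} and~\ref{lem:sharp}, CARE has budget $B$ and
\[
\En\le12C_0\kappa^8(d/K)^{1/k}\,\OPT .\qedhere
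\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
The stated choice of $k$ gives $R=2$ and $k\le\log_2(d/K)+2$. By Lemmas~\ref{lem:refine} and~\ref{lem:simple}, CARE sends at most $14kK\le B$ coordinates per round, and $\En\le6\Phi\le96\,\OPT$.

For the converse, let $D=\lfloor d/K\rfloor$, $k=\lceil2s\rceil-1$, and $R=\lfloor(D/16)^{1/k}\rfloor$. Then $\gamma\ge1/2$ and $8R^k\le\gamma D$. If $R\ge2$, Theorem~\ref{thm:rand} gives $R\le176\rho$. In every case, $(D/16)^{1/k}<R+1\le176\rho+2$. Taking logarithms and using $k<2s$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
We follow the virtual-iterate argument of~\cite{stich,karimireddy}. Let $\bar{\bs e}_t=\frac1N\sum_n\bs e_t^n$ and $\tilde{\bs\omega}_t=\bs\omega_t-\eta\bar{\bs e}_t$. Then $\tilde{\bs\omega}_{t+1}=\tilde{\bs\omega}_t-\eta\bs v_t$, where $\bs v_t=\frac1N\sum_n\bs g_{t+1}^n+\lambda\nabla\mathcal L_{\rm KD}(\bs\omega_t)$ has conditional mean $\nabla F(\bs\omega_t)$ and variance at most $\sigma^2$. Smoothness and the inequality $-\langle\bs a,\bs b\rangle\le-\frac12\|\bs b\|^2+\frac12\|\bs a-\bs b\|^2$ give
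\[
\E F(\tilde{\bs\omega}_{t+1})\le\E F(\tilde{\bs\omega}_t)-\frac\eta2(1-L\eta)\,\E\|\nabla F(\bs\omega_t)\|^2+\frac{L^2\eta^3}2\E\|\bar{\bs e}_t\|^2+\frac{L\eta^2\sigma^2}2 .
\]
On every sample path, convexity and the competitive guarantee give $\sum_{t<T}\|\bar{\bs e}_t\|^2\le\frac\rho N\sum_n\OPT^n$. Sum over $t=0,\dots,T-1$, use $1-L\eta\ge1/2$, and divide by $\eta T/4$. This proves the first statement. The second follows from Lemma~\ref{lem:fixed}.
\end{proof}

\end{document}
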